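# A One-Step Proof of Asymptotic Stationarity for Iteration-Dependent Majorize-Minimize Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobson and Fessler proved that the limit points of iteration-dependent Majorize-Minimize (MM) algorithms are stationary, for a continuously differentiable cost on a convex set. Besides mild regularity conditions, they require either a uniform upper curvature bound on the majorants or continuity of finitely many majorant generators. With block alternation, they also require regular updating of the blocks and steps that tend to zero.

We give a simpler proof under the same hypotheses. All cases follow from one lemma: a single suitable MM step, taken close enough to a non-stationary point, ends at a cost below the cost of that point. A monotone algorithm therefore cannot accumulate there. The argument extracts no subsequences and takes no limits of majorants or of their derivatives. We also give short proofs of the accompanying results on convergence to isolated stationary points and on capture by basins when the majorants are connected.

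## 1 Introduction

The subject of this paper is the convergence of Majorize-Minimize (MM) algorithms for the problem

$$
\text{minimize } \Phi(\theta)\quad\text{subject to }\theta\in\Theta. \tag{1.1}
$$

The set $\Theta\subset\mathbb R^p$ is convex but need not be closed. The cost $\Phi$ is continuously differentiable on an open set containing $\Theta$ and need not be convex.

An MM iteration replaces $\Phi$ by an upper bound that is exact at the current iterate, and then minimizes that bound [5]. The EM algorithm [1] is the best known instance. Building on work of Fessler and Hero [3], Jacobson and Fessler [4] analyzed a very general form of the method. Their bounds may be constructed differently at each iteration, may involve only some of the variables, and may be defined on only part of the feasible set. Their main result [4, Theorems 4.1 and 4.3] is that all limit points are stationary under the conditions recalled in Section 3.2. It has four cases: the updates may be simultaneous or block alternating, and the bounds may satisfy a continuity condition or a curvature condition.

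Short proofs have since appeared in other settings. The closest to ours are those of Razaviyayn, Hong and Luo [10, Theorem 1] and of Lange et al. [6, Proposition 2.8]. The former allows nonsmooth costs, but assumes a single jointly continuous surrogate defined on the whole feasible set. Its block version [10, Theorem 2] adds uniqueness assumptions on the subproblems. The latter assumes surrogates with uniformly Lipschitz gradients and compares the MM step with an unconstrained gradient step. Mairal [7, Proposition 2.5] assumes that the approximation error has a Lipschitz gradient, while Drusvyatskiy, Ioffe and Lewis [2] assume a uniform two-sided bound on that error. None of these results contains the theorems of [4], whose original proof is the only one we know at that generality.

Our main contribution is a proof of all four cases by one short argument. Given a non-stationary point $\theta^*$, we find a fixed trial point $\xi$ and a continuous function $Q(\xi;\cdot)$ such that

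$$
Q(\xi;\theta^*)<\Phi(\theta^*)\qquad\text{and}\qquad \Phi(\theta^{i+1})\le Q(\xi;\theta^i)
$$

for the relevant iterates $\theta^i$ near $\theta^*$. If such an iterate came close enough to $\theta^*$, the next cost would fall below $\Phi(\theta^*)$, and $\theta^*$ could not be a limit point.

The ingredients have precedents. Excluding limit points by descent that is uniform over a neighborhood is the principle of Polak's algorithm models [9, Section 1.3], which are related to Zangwill's theory [11]. A fixed trial point is used in [10], and quadratic upper bounds on the majorants are used in [4, 6]. What we add is a choice of $Q$ that handles both hypotheses of [4], together with restricted domains and blocks. No result from these sources is assumed in the proofs.

Sections 2 and 3 give the setting, the assumptions and the lemmas. Section 4 proves stationarity, compares the proof with the original, and deduces convergence in norm when the stationary points are isolated. Section 5 treats the capture results of [4], and Section 6 is a summary. The proof of the main result consists of Lemma 3.2 and Theorems 4.1 and 4.2.

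## 2 Description of the MM Algorithms

We use the framework and terminology of [4]. Write $\Theta=\Theta_1\times\cdots\times\Theta_M$ with convex factors, where $M=1$ is allowed. For an index set $S\subset\{1,\dots,M\}$, let $\theta_S\in\Theta_S$ consist of the blocks of $\theta$ indexed by $S$, and let $\tilde S$ be the complement of $S$.

A *majorant generator* $\phi$ for $S$ assigns to each $\theta\in\Theta$ a convex set $D(\theta)\subset\Theta_S$ containing $\theta_S$ and a *tangent majorant* $\phi(\cdot;\theta)$. This is a function, continuously differentiable on an open set containing $D(\theta)$, for which

$$
\Phi(\xi,\theta_{\tilde S})-\Phi(\theta)\le\phi(\xi;\theta)-\phi(\theta_S;\theta)\qquad\text{for all }\xi\in D(\theta). \tag{2.1}
$$

Iteration $i$ uses an index set $S^i$ and a generator $\phi^i$ for $S^i$, with domains $D^i(\cdot)$. An *MM sequence* starts at some $\theta^0\in\Theta$ and satisfies

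$$
\theta^{i+1}_{S^i}\in\operatorname*{argmin}_{\xi\in D^i(\theta^i)}\phi^i(\xi;\theta^i),\qquad \theta^{i+1}_{\tilde S^i}=\theta^i_{\tilde S^i}. \tag{2.2}
$$

The minimizers are assumed to exist. Combining (2.1) and (2.2) gives

$$
\Phi(\theta^{i+1})\le\Phi(\theta^i)+\phi^i(\xi;\theta^i)-\phi^i(\theta^i_{S^i};\theta^i)\qquad\text{for all }\xi\in D^i(\theta^i). \tag{2.3}
$$

The choice $\xi=\theta^i_{S^i}$ shows that the cost never increases.

## 3 Preliminaries and Assumptions

### 3.1 General Background

Norms and inner products are Euclidean. We write

$$
B_S(r,x)=\{\xi\in\Theta_S:\|\xi-x\|\le r\}.
$$

The symbol $\nabla_S\Phi$ denotes the gradient with respect to $\theta_S$, and $\nabla^{10}\phi$ the gradient of $\phi$ in its first argument. A point $\theta^*\in\Theta$ is *stationary* if

$$
\langle\nabla\Phi(\theta^*),\theta-\theta^*\rangle\ge0\qquad\text{for all }\theta\in\Theta.
$$

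A function $f$ is *connected* on a set if any two points $x,y$ of the set are joined by a path in the set along which $f\le\max\{f(x),f(y)\}$ [8]. Its sublevel sets are then path-connected. Convex functions on convex sets are examples.

### 3.2 Assumptions on the Algorithms

The following are the conditions of [4], with their original labels. The regularity conditions come first.

**(R1)** *Feasibility.* The iterates belong to a closed set contained in $\Theta$. Condition **(R1.1)** asks that this set be compact.

**(R2)** *First order consistency.* For every $i$ and $\xi\in\Theta_{S^i}$, the function
$$
\eta^i(\theta;\xi)=\langle\nabla^{10}\phi^i(\theta_{S^i};\theta),\,\xi-\theta_{S^i}\rangle
$$
is continuous in $\theta\in\Theta$, and
$$
\eta^i(\theta^i;\xi)=\langle\nabla_{S^i}\Phi(\theta^i),\,\xi-\theta^i_{S^i}\rangle. \tag{3.1}
$$

**(R3)** *Size of the domains.* For some $r>0$, every $i$ satisfies $B_{S^i}(r,\theta^i_{S^i})\subset D^i(\theta^i)$.

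Each result also uses some of the following conditions.

**(C1)** *Connectedness.* Every $\phi^i(\cdot;\theta^i)$ is connected on $D^i(\theta^i)$.

**(C2)** *Finiteness.* Only finitely many different generators occur.

**(C3)** *Continuity.* Every $\phi^i$ is jointly continuous on $\mathcal D^i=\{(\xi,\theta):\theta\in\Theta,\ \xi\in D^i(\theta)\}$. Also, for each $i$ and each closed $Z\subset\Theta$, there is a $\rho>0$ such that some closed subset of $\mathcal D^i$ contains $\{(\xi,\theta):\theta\in Z,\ \xi\in B_{S^i}(\rho,\theta_{S^i})\}$.

**(C4)** *Regular updating.* There is an integer $J>0$ with the following property. Each block $m$ has an index set $S^{(m)}\ni m$ and a generator $\phi^{(m)}$ such that
$$
I_m=\{i:S^i=S^{(m)},\ \phi^i=\phi^{(m)}\}
$$
meets $[n,n+J]$ for every integer $n\ge0$.

**(C5)** *Diminishing differences.* $\|\theta^{i+1}-\theta^i\|\to0$.

**(C6)** *Upper curvature bound.* Condition (R3) holds, and there is a $\gamma\ge0$ such that, for all $i$ and all $\xi\in B_{S^i}(r,\theta^i_{S^i})$,
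$$
\langle\nabla^{10}\phi^i(\xi;\theta^i)-\nabla^{10}\phi^i(\theta^i_{S^i};\theta^i),\,\xi-\theta^i_{S^i}\rangle\le\gamma\|\xi-\theta^i_{S^i}\|^2.
$$

**Remark 3.1.** Neither (C6) nor the pair (C2), (C3) implies the other. Take $\Phi(\theta)=\theta^2$ on $\mathbb R$. The generator $\xi^2+|\xi-\theta|^{3/2}$ satisfies (C2) and (C3) but not (C6). The generators $\xi^2+a_i(\xi-\theta)^2$, with distinct $a_i\in[0,1]$, satisfy (C6) but not (C2).

### 3.3 Lemmas

The first lemma is the key step. Its conclusion concerns a single iteration, and $\theta^*$ need not be a limit point.

**Lemma 3.2 (One step near a non-stationary point).** *Let $\{\theta^i\}$ be an MM sequence satisfying (R2) and (R3). Let $I$ be a nonempty set of iterations that share an index set $S$. Assume that either*

*(a) (C6) holds, or*

*(b) (C3) holds and the iterations in $I$ share a generator $\phi$.*

*Let $\theta^*\in\Theta$ and $\psi\in\Theta_S$ satisfy $c:=\langle\nabla_S\Phi(\theta^*),\psi-\theta^*_S\rangle<0$. Then there is an $\varepsilon>0$ such that*

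$$
i\in I,\quad\|\theta^i-\theta^*\|<\varepsilon\qquad\Longrightarrow\qquad\Phi(\theta^{i+1})<\Phi(\theta^*).
$$

*Proof.* Put $Q(\xi;\theta)=\Phi(\theta)+\langle\nabla_S\Phi(\theta),\xi-\theta_S\rangle+R(\xi;\theta)$, where

$$
R(\xi;\theta)=
\begin{cases}
\gamma\|\xi-\theta_S\|^2&\text{in case (a)},\\[2pt]
\phi(\xi;\theta)-\phi(\theta_S;\theta)-\langle\nabla^{10}\phi(\theta_S;\theta),\xi-\theta_S\rangle&\text{in case (b), for }\xi\in D(\theta).
\end{cases}
$$

Then

$$
\Phi(\theta^{i+1})\le Q(\xi;\theta^i)\qquad\text{for all }i\in I\text{ and }\xi\in B_S(r,\theta^i_S). \tag{3.2}
$$

Indeed, (R3) makes (2.3) applicable to such $\xi$. In case (b), its right side equals $Q(\xi;\theta^i)$ by (3.1). In case (a), let $v=\xi-\theta^i_S$. The mean value theorem and (C6) give, for some $s\in(0,1)$,

$$
\phi^i(\xi;\theta^i)-\phi^i(\theta^i_S;\theta^i)=\langle\nabla^{10}\phi^i(\theta^i_S+sv;\theta^i),v\rangle\le\eta^i(\theta^i;\xi)+s\gamma\|v\|^2,
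$$

and (3.1) again yields (3.2).

Now take $\xi=\theta^*_S+t(\psi-\theta^*_S)$. As $t\downarrow0$, the quantity $R(\xi;\theta^*)$ is defined and is $o(t)$. This is clear in case (a). In case (b), condition (C3) with $Z=\{\theta^*\}$ puts $\xi$ in $D(\theta^*)$, and $R(\cdot;\theta^*)$ is a first order Taylor remainder. Hence $Q(\xi;\theta^*)=\Phi(\theta^*)+ct+o(t)$, and we can fix $t\in(0,1]$ so that

$$
\|\xi-\theta^*_S\|<r\qquad\text{and}\qquad Q(\xi;\theta^*)<\Phi(\theta^*).
$$

The function $Q(\xi;\cdot)$ is continuous on its domain; in case (b) this follows from (C3) and (R2). So if $i\in I$ and $\theta^i$ is close enough to $\theta^*$, then $\|\xi-\theta^i_S\|<r$, and (3.2) gives $\Phi(\theta^{i+1})\le Q(\xi;\theta^i)<\Phi(\theta^*)$. ∎

The second lemma is a standard fact about sequences (cf. [4, Lemma 3.5]). It is needed only for convergence in norm.

**Lemma 3.3 (Isolated limit points).** *Let $\{\theta^i\}$ be bounded, and let $L$ be its set of limit points. The sequence converges if $L$ is a singleton, or if $L$ is discrete and (C5) holds.*

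*Proof.* By boundedness, $L$ is nonempty and compact, and $\operatorname{dist}(\theta^i,L)\to0$. This settles the first case. In the second case $L$ is finite. Suppose it has more than one point, and let $3\delta$ be the least distance between two of them. Eventually each iterate is at distance less than $\delta$ from a point of $L$, and each step is shorter than $\delta$. That point of $L$ then cannot change from one iterate to the next. So the other points of $L$ are not limit points, a contradiction. ∎

## 4 Asymptotic Stationarity and Convergence in Norm

Under (R1), every limit point $\theta^*$ of an MM sequence lies in $\Theta$. Since $\Phi$ is continuous and the cost never increases,

$$
\Phi(\theta^i)\ge\Phi(\theta^*)\qquad\text{for all }i. \tag{4.1}
$$

The next two results are Theorems 4.1 and 4.3 of [4]. Both follow by comparing (4.1) with Lemma 3.2.

**Theorem 4.1 (Simultaneous updates).** *Let $\{\theta^i\}$ be an MM sequence with $S^i=\{1,\dots,M\}$ for all $i$, satisfying (R1), (R2) and (R3). Assume either (C6), or both (C2) and (C3). Then every limit point is stationary.*

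*Proof.* Suppose that a limit point $\theta^*$ is not stationary. Under (C6), apply Lemma 3.2 to the set of all iterations. Under (C2) and (C3), apply it once for each generator and take the smallest $\varepsilon$. By (4.1), no iterate is at distance less than $\varepsilon$ from $\theta^*$, a contradiction. ∎

**Theorem 4.2 (Block alternating updates).** *Let $\{\theta^i\}$ be an MM sequence satisfying (R1), (R2), (R3), (C4) and (C5). Assume either (C6) or (C3). Then every limit point is stationary.*

*Proof.* Suppose that $\langle\nabla\Phi(\theta^*),\theta'-\theta^*\rangle<0$ for a limit point $\theta^*$ and some $\theta'\in\Theta$. This inner product is a sum over the blocks, so some block $m$ contributes a negative term. Apply Lemma 3.2 with $I=I_m$ and $S=S^{(m)}$, taking $\psi$ to be $\theta^*_S$ with block $m$ replaced by $\theta'_m$. By (4.1), $\|\theta^i-\theta^*\|\ge\varepsilon$ for all $i\in I_m$. Condition (C4) then gives, for every $n$,

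$$
\|\theta^n-\theta^*\|\ge\varepsilon-\sum_{j=n}^{n+J-1}\|\theta^{j+1}-\theta^j\|.
$$

The sum tends to zero by (C5), so $\theta^*$ is not a limit point, a contradiction. ∎

**Remark 4.3 (What has been removed).** The proof in [4] extracts a convergent subsequence, attaches a unit direction to each of its terms, and restricts the majorants to the resulting moving segments. This produces scalar functions $h_k$ on a common interval. The curvature case passes to the limit in a quadratic estimate for the $h_k$. The continuity case extracts a second subsequence, constructs a limit function, and shows that its derivative at zero is the limit of the derivatives of the $h_k$. The block theorem repeats the construction along a shifted subsequence.

Three features of Lemma 3.2 make these steps unnecessary.

- The trial point is fixed, so there are no moving directions or intervals to control.
- The conclusion holds throughout a neighborhood, so finitely many generators are handled by taking a minimum of radii.
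- The linear term of $Q$ comes from $\Phi$. Thus $Q$ has the correct slope at $\theta^*$ by definition, and (3.1) never has to be carried from the iterates to a limit point.

In their own settings, the arguments of [10, Theorem 1] and [6, Proposition 2.8] are also brief. The gain over them is that one argument of similar size covers all four cases of [4].

**Remark 4.4 (Freedom under the curvature bound).** When (C6) holds, the generators in Theorem 4.2 need not recur. Condition (C4) can be replaced by the requirement that, for every $n$, the sets $S^n,\dots,S^{n+J}$ together contain every block. To see this, apply Lemma 3.2(a) with $I=\{i:S^i=S\}$ to each of the finitely many index sets $S\ni m$ that occur, and take the smallest $\varepsilon$. The rest of the proof is unchanged, with $\{i:m\in S^i\}$ in place of $I_m$.

We next recover [4, Theorem 4.4].

**Theorem 4.5 (Convergence in norm).** *Assume (R1.1) and the hypotheses of Theorem 4.1 or Theorem 4.2. Assume also that either*

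*(a) the only stationary point of (1.1) is its unique solution, or*

*(b) (C5) holds and the set of stationary points is discrete.*

*Then $\{\theta^i\}$ converges to a stationary point, which in case (a) is the solution of (1.1).*

*Proof.* The sequence is bounded and its limit points are stationary, so Lemma 3.3 applies. ∎

## 5 Local Convergence for Connected Tangent Majorants

The local results of [4] also rest on a statement about one step. The idea below is that of [4]. Working with a whole sublevel set avoids having to locate the point where a path crosses a boundary.

**Definition 5.1.** Let $G\subset\Theta$. A point $\theta\in G$ is *well-contained* in $G$ if $\Phi(\theta)<\Phi(\tilde\theta)$ for every $\tilde\theta\in\operatorname{cl}(G)\cap\operatorname{cl}(\Theta\setminus G)$. A set that has a well-contained point is a *generalized basin*.

The following is [4, Proposition 5.4].

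**Proposition 5.2 (One step within a basin).** *Let $\theta$ be well-contained in $G$, and let the tangent majorant $\phi(\cdot;\theta)$ be connected on $D(\theta)\subset\Theta_S$. Then every point of*

$$
K=\{(\xi,\theta_{\tilde S}):\xi\in D(\theta),\ \phi(\xi;\theta)\le\phi(\theta_S;\theta)\}
$$

*is well-contained in $G$.*

*Proof.* The set $K$ is connected, and $\Phi\le\Phi(\theta)$ on $K$ by (2.1). Hence no point of $K$ belongs to both $\operatorname{cl}(G)$ and $\operatorname{cl}(\Theta\setminus G)$. These two closed sets cover $K$, and the first contains $\theta\in K$. By connectedness, $K$ misses the second. Thus $K\subset G$, and the bound $\Phi\le\Phi(\theta)$ makes each of its points well-contained. ∎

Theorems 5.5 and 5.6 of [4] now follow.

**Theorem 5.3 (Capture and region of convergence).** *Let $\{\theta^i\}$ be an MM sequence. Suppose that $\theta^n$ is well-contained in $G$ and that (C1) holds for $i\ge n$.*

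*(a) Every $\theta^i$ with $i\ge n$ is well-contained in $G$.*

*(b) Suppose also that the hypotheses of Theorem 4.1 or Theorem 4.2 hold, that $G$ is bounded, and that $\operatorname{cl}(G)$ contains exactly one stationary point $\theta^*$. Then $\theta^i\to\theta^*$.*

*Proof.* By (2.2), $\theta^{i+1}$ belongs to the set $K$ formed from $\phi^i(\cdot;\theta^i)$. Part (a) therefore follows from Proposition 5.2 by induction. In part (b), the sequence is bounded, and each limit point is a stationary point in $\operatorname{cl}(G)$. So $\theta^*$ is the only limit point, and Lemma 3.3 applies. ∎

## 6 Summary

We have proved the stationarity theorems of Jacobson and Fessler, under their original hypotheses, from one lemma about a single MM step. The curvature and continuity conditions play the same role in that lemma. Each supplies a remainder term that is continuous in the expansion point and vanishes to first order in the displacement. Simultaneous and block alternating updates then take a few lines each. The results on isolated stationary points and on capture by basins follow from elementary compactness and connectedness arguments.
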